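# Explicit Perturbations for Jacobian Nonsingularity in Linear Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear symmetric cone programming (SCP), Clarke's generalized Jacobian of the Karush-Kuhn-Tucker (KKT) system is nonsingular at a KKT point exactly when primal and dual constraint nondegeneracy hold. These conditions are known to be generic. We show how to enforce them deterministically. Given the cone, the number of constraints and a tolerance, we construct in polynomial time one rational perturbation of $(\mathcal A,b,c)$, smaller than the tolerance, that makes every program with integer data nondegenerate at all of its primal and dual feasible points. For real data, the same direction works for all but finitely many step lengths. The perturbation changes $\mathcal A$, and this is hard to avoid: an explicit rule of Charnes' type for semidefinite programs, changing only $b$ and $c$, would imply $\mathrm{VP}\ne\mathrm{VNP}$ over the reals. However, if $\mathcal A$ is surjective and a KKT point is known, then nearby $b$ and $c$ with a nonsingular Jacobian can be found with polynomially many real arithmetic operations, square roots and spectral decompositions.

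**Keywords:** Linear symmetric cone programming, constraint nondegeneracy, strong regularity, lexicographic perturbation, derandomization.

**AMS Subject Classification:** 90C25, 90C22, 90C31, 68Q17

## 1 Introduction

Let $K$ be the cone of squares of an $n$-dimensional Euclidean Jordan algebra $\mathcal V$. Given a linear operator $\mathcal A:\mathcal V\to\mathbb R^m$ with $m\geq 1$, and given $b\in\mathbb R^m$ and $c\in\mathcal V$, we study the SCP problem

$$\min\{\langle c,x\rangle:\ \mathcal A(x)=b,\ x\in K\}\tag{1}$$

and its dual

$$\max\{b^Ty:\ \mathcal A^*(y)+s=c,\ s\in K\}.\tag{2}$$

Linear programming (LP), second-order cone programming and semidefinite programming (SDP) are special cases. The KKT points are the zeros of

$$H(x,y,s):=\big(c-\mathcal A^*(y)-s,\ \ \mathcal A(x)-b,\ \ x-\Pi_K(x-s)\big),\tag{3}$$

where $\Pi_K$ is the metric projection onto $K$.

Chan and Sun [1] proved for SDP that three conditions are equivalent at a KKT point: nonsingularity of Clarke's generalized Jacobian $\partial H$, Robinson's strong regularity, and primal and dual constraint nondegeneracy. Kong, Tunçel and Xiu [2], and independently Wang [3], proved this for all symmetric cones. Nondegeneracy therefore gives uniqueness and Lipschitz stability of the solution. It holds for almost all data, by results of Alizadeh, Haeberly and Overton [4] and of Pataki and Tunçel [5]. These genericity theorems do not say how to obtain a nondegenerate problem from a given one.

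For LP this question was settled long ago. Charnes [6] added $(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ to $b$, and Megiddo and Chandrasekaran [7] showed that a suitable $\varepsilon$ can be computed in polynomial time. The rule works because the degenerate right-hand sides lie on hyperplanes. In SDP, degenerate data lie on hypersurfaces whose degrees can be exponential [8, 9].

General perturbation schemes do not overcome this difficulty. Yap's scheme [10] uses one infinitesimal for each coefficient, and general degree bounds replace these only by numbers with exponentially many digits. The linear schemes of Emiris and Canny [11] and Seidel [12] need a direction that is already known to be in general position. Other approaches use generic directions [13], pseudorandom directions [14] or, for exact SDP feasibility, random low-order bits [15]. We know of no earlier data-independent rule for SDP that provably removes degeneracy with polynomially many digits.

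In this paper we give such a rule for every symmetric cone. For an SDP with integer coefficients it reads as follows. Number the variables $X_{ij}$, $i\le j$, by $\nu(i,j)\in\{1,\dots,n\}$. Call the constraints rows $0,\dots,m-1$ and the objective row $m$. Choose a prime $p>n$ with $p\equiv3\pmod 4$, and any integer $h\geq1$. Then add

$$\big(\nu(i,j)^k \bmod p\big)\,p^{-h-ij}$$

to the coefficient of $X_{ij}$ in row $k$, and add $p^{-h}$ to the right-hand side of row $0$.

Our main result, Theorem 3.3, shows that all primal and dual feasible points of the new problem are nondegenerate, however large the original coefficients were. Hence, if the new primal and dual problems are feasible, they have a unique KKT point, and it is strongly regular. We also obtain a deterministic form of the generic guarantee of Boumal, Voroninski and Bandeira [16] for the Burer-Monteiro method. The theorem does not assert strict complementarity or a polynomial bound on the inverse Jacobian. For the exceptional 27-dimensional algebra, the rule uses 27 absolute constants whose existence we prove but whose values we do not compute.

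The proof has two ingredients. First, a scaling with small integer exponents turns the complementarity relation of $K$ into that of LP, to leading order. The exponents $ij$ are familiar from Gröbner bases of determinantal ideals [17]. Related degenerations of conormal and lower-upper varieties, and partial sums like those in Lemma 2.2, occur in work of Knutson and Zinn-Justin [18, 19]. Second, we measure leading order $p$-adically. The perturbation is small as a real number, but $p$-adically it dominates all integer data.

Unlike Charnes' rule, ours changes $\mathcal A$, so we also ask what is possible when $\mathcal A$ is fixed. By adapting Raz's argument on elusive functions [20], we show that an explicit polynomial curve of perturbations of $(b,c)$, with a nonzero linear term in $b$, cannot work for all SDPs unless $\mathrm{VP}\neq\mathrm{VNP}$ over $\mathbb R$. This obstacle disappears if the perturbation may depend on a known KKT point. For surjective $\mathcal A$, we give a real-number algorithm with polynomially many operations, in the spirit of Megiddo's basis identification for LP [21].

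Section 2 contains the background and the scaling result. Section 3 proves the main result. Section 4 treats perturbations that keep $\mathcal A$ fixed.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

Our reference is [22]. We use the trace inner product, denote the identity by $e$, and write $\mathcal L(x)s=x\circ s$. An idempotent $q$, possibly zero, gives the orthogonal Peirce decomposition

$$\mathcal V=J(q,1)\oplus J(q,\tfrac12)\oplus J(q,0),\qquad J(q,\lambda):=\{x:q\circ x=\lambda x\}.$$

The *support* of $x\in K$ is the sum $q$ of the idempotents belonging to its positive eigenvalues. The smallest face of $K$ containing $x$ spans $J(q,1)$. The lineality space of the tangent cone $\mathcal T_K(x)$ is $J(q,0)^\perp$ [2, Proposition 2.8].

A primal feasible $x$ is *nondegenerate* if $\mathcal A\,\mathrm{lin}(\mathcal T_K(x))=\mathbb R^m$. If $q$ is the support of $x$, this means

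$$\mathcal A^*(y)\in J(q,0)\ \Longrightarrow\ y=0.\tag{4}$$

A dual feasible $(y,s)$ is *nondegenerate* if $\mathcal A^*\mathbb R^m+\mathrm{lin}(\mathcal T_K(s))=\mathcal V$. If $q$ is the support of $s$, this means

$$\mathrm{Ker}(\mathcal A)\cap J(q,0)=\{0\}.\tag{5}$$

A KKT point is *strongly regular* if, under small additive perturbations of the KKT conditions, the solution is locally unique and Lipschitz in the perturbation.

**Theorem 2.1** ([2, Theorem 3.9]) *At a KKT point, the following are equivalent: every element of $\partial H$ is nonsingular; the point is strongly regular; it is primal and dual nondegenerate. In this case it is the only KKT point.*

We extend the product and the inner product bilinearly to the complexification $\mathcal V_{\mathbb C}$, and define

$$\Lambda:=\{(x,s)\in\mathcal V_{\mathbb C}\times\mathcal V_{\mathbb C}:\ x\circ s=0,\ \ \mathcal L(x)\mathcal L(s)=\mathcal L(s)\mathcal L(x)\}.$$

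This set is defined by bilinear equations and is symmetric in $x$ and $s$. It is the product of the corresponding sets for the simple factors of $\mathcal V$. Elements of $J(q,1)$ and $J(q,0)$ have zero product and a common Jordan frame, so

$$J(q,1)\times J(q,0)\subseteq\Lambda.\tag{6}$$

### 2.2 Coordinates and weights

We assume that $\mathcal V$ is given as a direct sum of simple algebras in their standard forms. On each factor we fix coordinates, and we give each coordinate a nonnegative integer *weight*.

| Simple factor | Coordinates | Weight |
|---|---|---|
| Real symmetric matrices of order $d\geq 1$ | $X_{ij}$, $i\le j$ | $ij$ |
| Complex Hermitian matrices of order $d$ | all $X_{ij}$ | $ij$ |
| Quaternion Hermitian matrices of order $d$ | $X_{ij}$, $i+j>0$ | $ij+d^2$ |
| Second-order cone algebra $\mathbb R^d$ | $x_i$ | $i$ |
| Albert algebra | its 27 real coordinates | see Lemma 2.3 |

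In the third row we use the usual realization by complex Hermitian matrices indexed by $\{\pm1,\dots,\pm d\}$ and satisfying $X_{-j,-i}=\mathrm{sgn}(ij)X_{ij}$.This gives complex-linear coordinates $x_1,\dots,x_n$ on $\mathcal V_{\mathbb C}$, with weights $w_i=O(n)$. We define dual coordinates $s^i$ by $\langle x,s\rangle=\sum_i x_is^i$. On $\mathcal V$, each coordinate is either real or one of a conjugate pair $X_{ij},X_{ji}$ with equal weights. We number the members of each pair consecutively.

The *entries* of $(\mathcal A,b,c)$ are the components of $b$ and the coefficients of the constraints and the objective. For a conjugate pair, we take the coefficients of the real and imaginary parts.

### 2.3 Reduction to linear complementarity

Let $p$ be an odd prime. Fix an extension $v:\mathbb C\to\mathbb R\cup\{\infty\}$ of the $p$-adic valuation of $\mathbb Q$. Thus $v(p)=1$, $v(\alpha\beta)=v(\alpha)+v(\beta)$ and $v(\alpha+\beta)\ge\min\{v(\alpha),v(\beta)\}$, and $v(\alpha)=\infty$ only for $\alpha=0$. Our aim is to prove that, for $(x,s)\in\Lambda$,

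$$v(x_i)\ge w_i\ \text{ and }\ v(s^i)\ge-w_i\ \text{ for all } i\quad\Longrightarrow\quad v(x_is^i)>0\ \text{ for all } i.\tag{7}$$

Since $x$ and $s$ can be scaled separately, adding a constant to all weights of one factor does not affect (7).

**Lemma 2.2** *Let $X$ and $S$ be complex square matrices, indexed by a finite set of integers, with $XS=SX=0$. If $v(X_{ij})\ge ij$ and $v(S_{ji})\ge-ij$ for all $i,j$, then $v(X_{ij}S_{ji})\ge\frac12$ for all $i,j$.*

**Proof.** For $\rho,\sigma\in\mathbb Z+\frac12$, put

$$\Phi(\rho,\sigma):=\sum_{i<\rho,\ j<\sigma}X_{ij}S_{ji}.$$

Each $X_{ij}S_{ji}$ is a signed sum of the four numbers $\Phi(i\pm\frac12,j\pm\frac12)$. So it suffices to show that $v(\Phi(\rho,\sigma))\ge\frac12$.

Multiply $X_{ij}$ by $p^{\rho\sigma-\sigma i-\rho j}$, and divide $S_{ji}$ by the same number. This replaces $(X,S)$ by $(DXE,E^{-1}SD^{-1})$ with diagonal $D$ and $E$. It therefore preserves $XS=SX=0$ and the value of $\Phi$. The bounds become

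$$v(X_{ij})\ge(i-\rho)(j-\sigma),\qquad v(S_{ji})\ge-(i-\rho)(j-\sigma).$$

Split the rows of $X$ and the columns of $S$ at $\rho$. Split the columns of $X$ and the rows of $S$ at $\sigma$. Allowing empty blocks, write

$$X=\begin{pmatrix}X^{11}&X^{12}\\X^{21}&X^{22}\end{pmatrix},\qquad S=\begin{pmatrix}S^{11}&S^{12}\\S^{21}&S^{22}\end{pmatrix}.$$

All entries of $X^{11}$, $X^{22}$, $S^{12}$ and $S^{21}$ have valuation at least $\frac14$.

Let $Z:=X^{11}S^{11}$. From $XS=0$ we get $Z=-X^{12}S^{21}$, and from $SX=0$ we get $S^{11}X^{12}=-S^{12}X^{22}$. Hence

$$Z^2=-X^{11}S^{11}X^{12}S^{21}=X^{11}S^{12}X^{22}S^{21}.$$

All entries of $Z^2$ therefore have valuation at least $1$. So do its eigenvalues, as one sees from a component of least valuation in an eigenvector. Thus the eigenvalues of $Z$ have valuation at least $\frac12$, and so does their sum $\operatorname{tr}Z=\Phi(\rho,\sigma)$. $\square$

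**Lemma 2.3** *The Albert algebra has nonnegative integer weights, independent of $p$, that satisfy (7).*

**Proof.** If $(x,s)\in\Lambda$, then $\langle s,Gx\rangle=0$ for every $G$ of the form $\mathcal L(a)$ or $[\mathcal L(a),\mathcal L(a')]$. These operators span the Lie algebra of the complex structure group $\mathbb C^*\!\cdot E_6$, which has finitely many orbits on $\mathcal V_{\mathbb C}$ (see, e.g., [23]). Along a meromorphic arc $(x(\theta),s(\theta))$ in $\Lambda$, the point $x(\theta)$ stays in one orbit for small $\theta\ne0$. Therefore

$$\langle s(\theta),x'(\theta)\rangle=0.\tag{8}$$

Let $I\subseteq\mathbb Q[x_i,s^i]$ be the ideal generated by the equations of $\Lambda$. For $w\in\mathbb Z^{27}$, let $I_w$ be the initial ideal generated by the coefficients of the lowest power of $t$ in $f(t^wx,t^{-w}s)$, for $f\in I$. Here the scaling acts coordinatewise.

A homogeneous ideal has finitely many initial ideals [24], and $\mathbb Z^{27}$ is not covered by finitely many proper subspaces. Hence one ideal $I_*$ equals $I_w$ for 27 linearly independent vectors $w$.

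Take one such $w$ and a zero $(\tilde x,\tilde s)$ of $I_*$. The degeneration of $I$ to $I_w$ is flat [25, Theorem 15.17]. So there are an integer $k\ge1$ and a holomorphic arc, passing through $(\tilde x,\tilde s)$ at $\theta=0$, such that

$$\big(\theta^{kw}\tilde x(\theta),\ \theta^{-kw}\tilde s(\theta)\big)\in\Lambda\qquad(\theta\ne0).$$

Multiplying (8) by $\theta$ and letting $\theta\to0$ gives $\sum_iw_i\tilde x_i\tilde s^i=0$. This holds for 27 independent vectors $w$, so every $x_is^i$ vanishes on the zeros of $I_*$.

Fix one of these $w$. By the Nullstellensatz, for each $i$ there are $N\ge1$, $f\in I$ and a rational polynomial $g$ with

$$f(t^wx,t^{-w}s)=(x_is^i)^N+t\,g(t,x,s).$$

Choose an integer $M\geq 1$ such that $2^M$ exceeds all denominators in these 27 polynomials $g$, and set $t=p^M$. The last term has positive valuation whenever all coordinates of $x$ and $s$ have nonnegative valuation. Thus the weights $Mw$ satisfy (7). Adding a constant makes them nonnegative. $\square$

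**Proposition 2.4** *Implication (7) holds for every $\mathcal V$.*

**Proof.** We may assume that $\mathcal V$ is simple. Lemma 2.3 covers the Albert algebra.

In the three matrix cases, $(X,S)\in\Lambda$ means that $XS=-SX$ and that $C:=XS-SX$ commutes with every element of $\mathcal V_{\mathbb C}$. This space is closed under conjugate transposition, so $C^*$ commutes with $S$. Hence

$$\operatorname{tr}(CC^*)=\operatorname{tr}\big(X(SC^*-C^*S)\big)=0,$$

which gives $XS=SX=0$. The coordinate dual to $X_{ij}$ is $S_{ji}$ or $2S_{ji}$, and $v(2)=0$. Moreover, $ij$ is invariant under the symmetries that define the algebra. So Lemma 2.2 applies.

In the second-order cone algebra, the equations of $\Lambda$ give $\sum_ix_is^i=0$ and $x_is^j=\pm x_js^i$. Suppose that the hypothesis of (7) holds and $v(x_is^i)=0$. By the first equation, $v(x_js^j)=0$ for some $j\ne i$. The bounds in (7) are then equalities at both $i$ and $j$. The second equation now gives $i-j=j-i$, a contradiction. $\square$

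## 3 The Main Result

We establish an algebraic property that is stronger than nondegeneracy.

**Definition 3.1** *The data $(\mathcal A,b,c)$ are* totally nondegenerate *if neither of the following systems has a solution $(x,y,\tau)\in\mathcal V_{\mathbb C}\times\mathbb C^m\times\mathbb C$:*

$$\mathcal A(x)=\tau b,\qquad (x,\mathcal A^*(y))\in\Lambda,\qquad (x,\tau)\ne0,\qquad y\ne0;\tag{9}$$

$$\mathcal A(x)=0,\qquad (x,\tau c-\mathcal A^*(y))\in\Lambda,\qquad x\ne0,\qquad (y,\tau)\ne0.\tag{10}$$

**Lemma 3.2** *For totally nondegenerate data, the following hold.*

*(a) All feasible points of (1) and (2) are nondegenerate.*

*(b) Each of (1) and (2) is either infeasible or strictly feasible.*

*(c) If both are feasible, there is exactly one KKT point. It is strongly regular, and every element of $\partial H$ at this point is nonsingular.*

**Proof.** By (6), a failure of (4) gives a solution of (9) with $\tau=1$. Likewise, a failure of (5) gives a solution of (10) with $\tau=1$. This proves (a).

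Let $x$ be primal feasible. By (a), there is $u\in\mathrm{lin}(\mathcal T_K(x))$ with $\mathcal A(e+u)=0$. Since $e+u$ lies in the interior of $\mathcal T_K(x)$, the point $x+t(e+u)$ is strictly feasible for small $t>0$. For the dual, choose $u\in\mathrm{lin}(\mathcal T_K(s))$ with $e+u\in\mathcal A^*\mathbb R^m$ and argue in the same way. This proves (b).

If both problems are strictly feasible, conic duality gives a KKT point. Then (c) follows from (a) and Theorem 2.1. $\square$

We now construct the perturbation. Let $p>n$ be a prime with $p\equiv3\pmod4$. For the size and time bounds we take the least such prime, which is $O(n)$.

Define *nodes* as follows. Put $\nu_0=0$. For a real coordinate $x_i$, put $\nu_i=i$. For a conjugate pair $x_i,x_{i+1}$, put $\nu_i=i+\sqrt{-1}$ and $\nu_{i+1}=i-\sqrt{-1}$.

The difference of two distinct nodes is a Gaussian integer not divisible by $p$. Since $p\equiv3\pmod4$, its norm is not divisible by $p$ either. Hence the nodes are distinct in the residue field of $v$.

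Let $\delta_{ki}$ be the Gaussian integer congruent to $\nu_i^k$ modulo $p$ whose real and imaginary parts lie in $(-p/2,p/2)$. The linear forms

$$a_k(x):=\sum_{i=1}^n\delta_{ki}\,p^{-w_i}x_i,\qquad k=0,\dots,m,$$

are real on $\mathcal V$. Define

$$\hat{\mathcal A}(x):=(a_0(x),\dots,a_{m-1}(x))^T,\qquad \hat b:=(1,0,\dots,0)^T,\qquad\langle\hat c,x\rangle:=a_m(x).\tag{11}$$

These rational data depend only on $\mathcal V$ and $m$. They are computable in time polynomial in $n$ and $m$.

**Theorem 3.3** *Let $\mathcal V$ be any Euclidean Jordan algebra, and put*

$$\mathcal D(\varepsilon):=(\mathcal A+\varepsilon\hat{\mathcal A},\ b+\varepsilon\hat b,\ c+\varepsilon\hat c).$$

*(a) Let $h\ge1$ be an integer. Suppose that the entries of $(\mathcal A,b,c)$ are integers or, more generally, rational numbers whose denominators are not divisible by $p^h$. Then $\mathcal D(p^{-h})$ is totally nondegenerate. The number added to each entry has absolute value less than $p^{1-h}$ and has $O((n+h)\log(n+1))$ bits.*

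*(b) For arbitrary real $(\mathcal A,b,c)$, the data $\mathcal D(\varepsilon)$ are totally nondegenerate for all but at most $2\cdot3^{n+m+2}$ real $\varepsilon$. In particular, this holds for all sufficiently small $\varepsilon\ne0$.*

*In both cases the perturbed problem has all the properties in Lemma 3.2.*

**Proof.** We first show that, for arbitrary real data, $\mathcal D(\varepsilon)$ is totally nondegenerate whenever

$$v(\varepsilon)<v(\alpha)\quad\text{for every entry }\alpha\text{ of }(\mathcal A,b,c).\tag{12}$$

Dividing all data by $\varepsilon$ does not affect (9) or (10). After this division, write row $k$ as $\sum_{i=1}^nM_{ki}\,p^{-w_i}x_i$, where row $m$ is the objective. For $k<m$, call the right-hand side $M_{k0}$. Since $w_i\ge0$ and $v(2)=0$, condition (12) gives

$$v(M_{ki}-\nu_i^k)>0,$$

where $\nu_0^0=1$. So $M$ reduces, in the residue field, to a Vandermonde matrix with distinct nodes.

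*Case 1: system (9) has a solution.* Put $\xi_0=-\tau$ and $\xi_i=p^{-w_i}x_i$ for $i\geq1$. Scale $\xi$ and $y$ so that the least valuation of a component is zero in each. We have

$$\sum_{i=0}^nM_{ki}\xi_i=0,\qquad k=0,\dots,m-1.$$

Any $m$ or fewer columns of the reduced matrix are linearly independent. Hence at least $m+1$ components of $\xi$ have valuation zero. At least $m$ of them have index $i\ge1$.

Let $s$ be the image of $y$ under the adjoint of the constraint operator. Then $p^{w_i}s^i=\sum_{k<m}y_kM_{ki}$ has nonnegative valuation. Its residue is the value, at the residue of $\nu_i$, of one nonzero polynomial of degree at most $m-1$. It therefore vanishes for at most $m-1$ indices.

So $v(x_is^i)=0$ for some $i\ge1$. But $(x,s)\in\Lambda$ satisfies the hypothesis of (7). This contradicts Proposition 2.4.

*Case 2: system (10) has a solution.* Normalize $(\xi_1,\dots,\xi_n)$ and $(-y,\tau)$ in the same way. Now at least $m+1$ of $\xi_1,\dots,\xi_n$ have valuation zero. The second member $s$ of the pair in (10) is a combination of rows $0,\dots,m$. The corresponding nonzero polynomial has degree at most $m$, so at most $m$ of the residues of $p^{w_i}s^i$ vanish. This again contradicts Proposition 2.4.

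Under the assumptions of (a), the number $\varepsilon=p^{-h}$ satisfies (12). The size bounds follow from (11) and $w_i=O(n)$.

For (b), fix one of the two systems. Its equations are homogeneous in each of its two nonzero vectors. By projective elimination, the set of $\varepsilon\in\mathbb C$ for which it is solvable is Zariski closed. By (12), this set omits $p^{-h}$ for large $h$, so it is finite.

The equations have degree at most three in the $n+m+2$ unknowns $(\varepsilon,x,y,\tau)$. By Bézout's inequality [26], their zero set has at most $3^{n+m+2}$ irreducible components. If a component contains a solution with both vectors nonzero, then such solutions are dense in it. As $\varepsilon$ takes finitely many values on these solutions, it is constant on the component. Adding the bounds for the two systems proves (b). $\square$

As in LP, the perturbation selects a solution of the original problem.

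**Corollary 3.4** *Suppose that $\mathcal A$ is surjective and that (1) and (2) are strictly feasible. Then, for all sufficiently small $\varepsilon>0$, the problem $\mathcal D(\varepsilon)$ has a unique KKT point, which is strongly regular. As $\varepsilon\downarrow0$, it converges to a KKT point of the original problem.*

**Proof.** For small $|\varepsilon|$ there are strictly feasible points $x^0(\varepsilon)$ and $s^0(\varepsilon)$ that depend continuously on $\varepsilon$. So Theorem 3.3(b) gives the first assertion.

The KKT point satisfies $\langle x-x^0,s-s^0\rangle=0$, and hence

$$\langle x,s^0\rangle+\langle x^0,s\rangle=\langle x^0,s^0\rangle.$$

Thus $x$ and $s$ stay bounded, and by surjectivity so does $y$. A bounded semialgebraic function of $\varepsilon$ has a limit as $\varepsilon\downarrow0$. By continuity, this limit is a KKT point. $\square$

The next result is proved in [16] for almost all $c$, under a smoothness assumption on the constraints. Total nondegeneracy replaces both conditions. The last step of the proof is the one used there.

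**Corollary 3.5** *Let $\mathcal V=\mathbb S^d$, and let $(\mathcal A,b,c)$ be totally nondegenerate, for example as a result of Theorem 3.3. Consider*

$$\min\{\langle c,YY^T\rangle:\ \mathcal A(YY^T)=b,\ Y\in\mathbb R^{d\times r}\}.$$

*The constraint gradients are linearly independent at every feasible $Y$. If $r(r+1)/2>m$, then every feasible $Y$ satisfying the first- and second-order necessary conditions gives an optimal solution $YY^T$ of (1).*

**Proof.** A linear dependence among the gradients means that $\mathcal A^*(y)Y=0$ for some $y\neq0$. Then $(YY^T,y,1)$ solves (9), which is impossible.

The first-order condition gives $S=c-\mathcal A^*(y)$ with $SY=0$. Suppose that $Y$ has rank $r$. By a dimension count, some nonzero matrix $YUY^T$ with $U\in\mathbb S^r$ lies in $\mathrm{Ker}(\mathcal A)$. This matrix gives a solution of (10), which is impossible.

So $Yz=0$ for some unit vector $z$. For every $u\in\mathbb R^d$, the direction $uz^T$ is tangent to the constraints, and the second-order condition gives $u^TSu\ge0$. Thus $(YY^T,y,S)$ is a KKT point of (1). $\square$

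## 4 Perturbations That Keep the Constraint Operator Fixed

### 4.1 Rules independent of the data

Let $f:\mathbb R\to\mathbb R^m$ and $g:\mathbb R\to\mathbb S^{m-1}$ be polynomial curves with $f(0)=0$, $g(0)=0$ and $f'(0)\ne0$. Consider all SDPs of order $m-1$ with $m$ linearly independent constraints and with strictly feasible primal and dual problems. We call $(f,g)$ a *Charnes rule* if, for each of these SDPs, there are arbitrarily small $\varepsilon>0$ for which

$$(\mathcal A,\ b+f(\varepsilon),\ c+g(\varepsilon))$$

has a strongly regular KKT point.

A *chain of length $k$* is a list of real polynomials $u_0=1,\ u_1=\varepsilon,\ u_2,\dots,u_k$ in which each $u_j$ with $j\geq2$ is a quadratic form in its predecessors. Let $\kappa(f)$ be the least length of a chain such that every component of $f$ is a quadratic form in its members.

**Lemma 4.1** *If $(f,g)$ is a Charnes rule, then $\kappa(f)>m-4$.*

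**Proof.** Suppose that $\kappa(f)\le m-4$, and put $d=m-1$. Pad a shortest chain with zeros to get $u(\varepsilon)=(u_0,\dots,u_{d-1})^T$. Its last two components vanish. Index the components of $f$ by $0,\dots,d$ so that $f_1'(0)\ne0$, and choose $F_i\in\mathbb S^d$ with $u^TF_iu=f_i$.

Define matrices $R_0,\dots,R_d\in\mathbb S^d$ as follows:

- $R_0$ represents the form $u_0^2$, and $R_1=0$.
- For $2\le j<d$, $R_j$ represents $u_0u_j-Q_j(u_0,\dots,u_{j-1})$, where $Q_j$ is the form that defines $u_j$.
- $R_d=\mathrm{Diag}(0,\dots,0,1,-1)$.

Take the constraint matrices $A_i=F_i+MR_i$ and $b=(M,0,\dots,0)^T$. Then $\mathcal A(uu^T)=b+f(\varepsilon)$ for all $\varepsilon$.

Put $\bar u=u(0)$. The $d-1$ vectors $R_j\bar u$ with $j<d$ and $j\ne1$ are independent, because the last nonzero entry of $R_j\bar u$ has index $j$. They are orthogonal to $u'(0)$, because $u^TR_ju$ is constant. The vector $F_1\bar u$ is not orthogonal to $u'(0)$, and $R_d\bar u=0$. Consequently, for a fixed large $M$ and all small $|\varepsilon|$:

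(i) the vectors $A_iu(\varepsilon)$, $i<d$, form a basis of $\mathbb R^d$;

(ii) the matrices $A_0,\dots,A_d$ are linearly independent;

(iii) the matrices in their span that annihilate $u(\varepsilon)$ form a line, spanned by an indefinite matrix $E(\varepsilon)$ close to $R_d$.

If the primal problem were not strictly feasible, separation would give a nonzero positive semidefinite matrix on the line in (iii). So it is strictly feasible.

Let $c$ be the orthogonal projector onto $\bar u^\perp$. By (i), some combination $B$ of the $A_i$ has $\bar u^TB\bar u>0$. Then $c+tB\succ0$ for small $t>0$, so the dual is strictly feasible.

Again by (i), there is $y(\varepsilon)\to0$ such that $S(\varepsilon):=c+g(\varepsilon)-\mathcal A^*(y(\varepsilon))$ annihilates $u(\varepsilon)$. For small $|\varepsilon|$, this matrix is positive semidefinite of rank $d-1$. The same is true of $S(\varepsilon)+tE(\varepsilon)$ for small $|t|$. All these matrices are dual feasible and complementary to $uu^T$. The convex set of KKT points therefore has more than one element, and none of them is strongly regular. $\square$

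Charnes' own curve has $\kappa(f)\le\lceil m/2\rceil$. It therefore fails for every $m\ge8$, whatever $g$ is.

Now let $m=32^\ell$. Call a family $f^{(\ell)}$ with integer coefficients *explicit* if it satisfies two conditions:

- Its degrees and the bit lengths of its coefficients are at most $2^{\mathrm{poly}(\ell)}$.
- Boolean circuits of size $\mathrm{poly}(\ell)$ compute, from $(i,j,k)$ in binary, the sign and the $k$-th bit of the coefficient of $\varepsilon^j$ in $f^{(\ell)}_i$.

Charnes' curve is explicit. We refer to [27] for Valiant's classes VP and VNP. The following proof adapts that of Raz [20].

**Theorem 4.2** *Suppose that $(f^{(\ell)},g^{(\ell)})$ is a Charnes rule for infinitely many $\ell$.*

*(a) If $f^{(\ell)}$ is explicit, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.*

*(b) If $f^{(\ell)}$ has integer coefficients whose full list is computable in time polynomial in $m$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$ or $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.*

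**Proof.** If $\mathrm{EXP}\subseteq\mathrm{P/poly}$, the family in (b) is explicit. So it suffices to prove (a). Assume that $\mathrm{VP}=\mathrm{VNP}$. Index the components of $f=f^{(\ell)}$ by $i\in\{1,\dots,32\}^\ell$, and put

$$\Psi(\varepsilon,z):=\sum_if_i(\varepsilon)\,z_{1,i_1}\cdots z_{\ell,i_\ell}.$$

By Valiant's criterion [27, Proposition 2.20], multilinear polynomials whose $0/1$ coefficients are computed by polynomial-size Boolean circuits form a family in VNP. Apply it to the bits of the positive and negative coefficients, encoding $j$ and $k$ by multilinear monomials in additional variables. Then substitute $\varepsilon^{2^a}$ and $2^{2^a}$ for those variables. This shows that $\Psi$ has an arithmetic circuit of size $\mathrm{poly}(\ell)$. We may take it to have fan-in two and to be homogeneous in $z$, with all $z$-degrees at most $\ell$.

Call a gate *high* if its $z$-degree exceeds $2\ell/3$, and *low* otherwise. No product has two high inputs. Hence the output is linear in those high gates $P_aQ_a$ that are products of two low gates:

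$$\Psi=\sum_aC_aP_aQ_a.$$

Each $C_a$ has a circuit of size $\mathrm{poly}(\ell)$, obtained by setting gate $a$ to $1$ and the other such gates to $0$. Name the factors so that $\deg_zP_a\ge\deg_zQ_a$. Then $\deg_zP_a>\ell/3$, so both $P_a$ and $C_aQ_a$ have $z$-degree at most $2\ell/3$.

The polynomials of degree at most $2\ell/3$ in $32\ell$ variables form a space of dimension at most $(49\exp(1))^{2\ell/3}\le27^\ell$. Choose an interpolation set of at most $27^\ell$ points for this space. Evaluating the circuits for all $P_a$ and $C_aQ_a$ at these points gives a chain in $\varepsilon$ of length $27^\ell\,\mathrm{poly}(\ell)$.

The $z$-coefficients of $P_a$ and $C_aQ_a$ are linear forms in the members of this chain. Hence each $f_i$ is a quadratic form in them. Thus $\kappa(f)\le32^\ell-4$ for all large $\ell$, contrary to Lemma 4.1. $\square$

### 4.2 Perturbations computed from a KKT point

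Let $\mathcal A$ be surjective, and put $L:=\mathrm{Ker}(\mathcal A)$. For an idempotent $q$, define

$$\Delta(q):=\dim\big(L\cap J(q,1)\big)+\dim\big(L^\perp\cap J(q,0)\big)\le n.$$

By (4) and (5), a KKT point whose $x$ and $s$ have supports $q$ and $e-q$ is primal and dual nondegenerate exactly when $\Delta(q)=0$. The next lemma plays the role of a pivot.

**Lemma 4.3** *Let $u\in L\cap J(q,1)$ satisfy $u\circ J(q,\frac12)\subseteq L+J(q,1)$. Let $q'\in J(q,1)$ be a primitive idempotent with $\langle u,q'\rangle\ne0$. Then $\Delta(q-q')<\Delta(q)$.*

**Proof.** The first term of $\Delta$ decreases, since $u\notin J(q-q',1)$. We show that the second term does not increase.

Any $z\in L^\perp\cap J(q-q',0)$ can be written as

$$z=\lambda q'+\xi+z_0,\qquad \xi\in J(q',\tfrac12)\cap J(q,\tfrac12),\quad z_0\in J(q,0).$$

From $0=\langle z,u\rangle=\lambda\langle q',u\rangle$ we get $\lambda=0$. So $z$ is orthogonal to $L+J(q,1)$, and hence to $u\circ\xi\in J(q,\frac12)$.

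The Peirce multiplication rules give $\xi^2\in\mathbb Rq'+J(q,0)$, and $\langle\xi^2,q'\rangle=\frac12\|\xi\|^2$. Therefore

$$0=\langle z,u\circ\xi\rangle=\langle\xi^2,u\rangle=\tfrac12\|\xi\|^2\langle q',u\rangle.$$

Thus $\xi=0$, and $z\in L^\perp\cap J(q,0)$. $\square$

**Theorem 4.4** *Let $\mathcal A$ be surjective. Given a KKT point of $(\mathcal A,b,c)$ and $\eta>0$, one can compute $b'$ and $c'$ with $\|b'-b\|+\|c'-c\|\le\eta$, together with a strongly regular KKT point of $(\mathcal A,b',c')$ satisfying $x+s\in\mathrm{int}(K)$. The algorithm is deterministic. The number of real arithmetic operations, comparisons, square roots and spectral decompositions is polynomial in $n$.*

**Proof.** We maintain a triple $(x,y,s)$ such that $x,s\in K$ have supports $q$ and $e-q$. It is a KKT point for $b'=\mathcal A(x)$ and $c'=\mathcal A^*(y)+s$. To start, let $e-q$ be the support of the given $s$, and add a small positive multiple of $q$ to $x$.

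We show how to decrease a positive $\Delta(q)$ with an arbitrarily small change of $(b',c')$. The two terms of $\Delta$ are treated symmetrically, a move of $s$ within $L^\perp$ being absorbed by $y$. So assume that $0\ne u\in L\cap J(q,1)$.

*Case 1: some $\xi$ in a basis of $J(q,\frac12)$ has $u\circ\xi\notin L+J(q,1)$.* Put $N:=\mathcal L(\xi)+2[\mathcal L(\xi),\mathcal L(q)]$. The Frobenius transformation

$$G_t:=\exp(tN)=I+tN+\tfrac12t^2N^2$$

is an automorphism of $K$, and $Nu=2u\circ\xi$ [22, Section VI.3]. The elements $G_tx$ and $G_{-t}^*s$ have supports $q_t$ and $e-q_t$, where

$$J(q_t,1)=G_tJ(q,1),\qquad J(q_t,0)=G_{-t}^*J(q,0).$$

As $t\to0$, the vector $\mathcal A(G_tu)/t$ tends to $2\mathcal A(u\circ\xi)$, which is not in $\mathcal AJ(q,1)$. So, for small $t\ne0$, the first term of $\Delta$ decreases. The second does not increase, by semicontinuity of rank.

Both conclusions hold whenever a product of two minors is nonzero. This product is a nonzero polynomial in $t$ of degree at most $2n$. Testing $2n+1$ distinct small values of $t$ therefore finds one with $\Delta(q_t)<\Delta(q)$.

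*Case 2: $u\circ J(q,\frac12)\subseteq L+J(q,1)$.* Replacing $u$ by $-u$ if necessary, assume that $u\notin K$. Let $t>0$ be maximal with $x':=x+tu\in K$. This is an eigenvalue computation in the algebra $J(q,1)$, and the move does not change $b'$.

There is a primitive idempotent $q'\in J(q,1)$ with $x'\circ q'=0$. It satisfies $t\langle u,q'\rangle=-\langle x,q'\rangle<0$. Replace $(x,s)$ by

$$\big(x'+\delta(q-q'),\ \ s+\delta q'\big)$$

with a small $\delta>0$. The new support of $x$ is $q-q'$, so $\Delta$ decreases by Lemma 4.3.

After at most $n$ rounds, $\Delta(q)=0$ and Theorem 2.1 applies. The small parameters can be computed from the norms of the current quantities, so that the initial step and each round change $(b',c')$ by at most $\eta/(n+1)$. $\square$
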